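# Enumeration of Minimal Solutions of Monotone Properties over Tree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data management tasks ask for the inclusion-wise minimal sets that have a monotone property. For bounded treewidth, the general method builds minimality into a dynamic program, which can cost an additional exponential. Kenig and Mizrahi avoided this cost for hitting sets. We show that it can be avoided for every monotone property. Given a deterministic dynamic program for the property, with $t$ nodes and $q$ states per node, we enumerate the minimal solutions with delay $O(tq^3)$ and space $O(tq^2)$. If the program is only unambiguous, or accepts by the parity of its number of runs, we obtain incremental quasi-polynomial time. Under SETH, the polynomial dependence on $q$ cannot be moved from the delay to the preprocessing. Under ETH, the quasi-polynomial bound cannot be made polynomial.

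## 1 Introduction

A *property* over a finite set $V$ is a family $\mathcal P\subseteq 2^V$, whose members are called *solutions*. It is *monotone* if every superset of a solution is a solution. We write $\min(\mathcal P)$ for the inclusion-wise minimal solutions, and call the problem of listing them for a monotone property Min-Enum. Its best-known case is Trans-Enum, where the solutions are the hitting sets of a hypergraph.

Minimal keys are solutions of this kind, and so are the complements of database repairs. Dirty data leads to a relaxed version. A *$k$-approximate hitting set* is a vertex set that misses at most $k$ hyperedges, and minimal sets of this type are used to mine approximate constraints [19].

There may be exponentially many minimal solutions, so we measure the *delay*, which is the longest time the algorithm runs without printing a solution or halting. An *incremental* bound may also depend on the number of solutions already printed. An algorithm is *output-polynomial* if its total time is polynomial in the sizes of the input and output. Trans-Enum can be solved in incremental quasi-polynomial time [11]. It has no output-polynomial algorithm under the Exponential Time Hypothesis (ETH) [17]. Under the strong form of that hypothesis (SETH), polynomial delay fails already for hyperedges of size at most four [20]. Good delay therefore requires structure in the input.

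Kenig and Mizrahi [15] studied hypergraphs with $n$ vertices, $m$ hyperedges and incidence treewidth $w$. They obtained delay $O((n+m)w)$ after a preprocessing phase that is single-exponential in $w$. They designed their dynamic program by hand to avoid the extra exponential that generic methods pay for minimality, and suggested looking at minimal solutions of other properties.

In this paper we show that no such design is needed. An ordinary dynamic program that *checks* a monotone property suffices to enumerate its minimal solutions, at a polynomial cost.

**Overview of approach, and new techniques.** We never build a representation of $\min(\mathcal P)$. Instead we move between minimal solutions. Take a minimal solution and replace its part inside a subtree of the decomposition by another part with the same state. The result need not be minimal. However, every element outside the subtree is still necessary, and by monotonicity it stays necessary while we delete elements inside. The repair is thus confined to the subtree. If we always replace a lowest part that is not the least one with its state, then the old part is described by a single transition of the program. The step can therefore be reversed cheaply, and reverse search [5] applies.

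For unambiguous programs, a part has a vector in place of a state, and replacing it may make outside elements redundant. A rank argument shows that some replacement preserves most of any prescribed set of outside elements. Consequently, every minimal solution can be assembled from logarithmically many earlier ones.

Our main results follow. Programs are defined in Section 2. Throughout, $n=|V|$, the program is part of the input, $t$ is its number of nodes, and $q\ge2$ bounds its number of states per node.

**Theorem 1.** *Given a deterministic program that recognizes a monotone property $\mathcal P$, we can enumerate $\min(\mathcal P)$ with preprocessing time and delay $O(tq^3)$, in space $O(tq^2)$. If the program has no join nodes, the delay is $O(tq)$.*

**Theorem 2.** *Let a monotone property $\mathcal P$ be given by a program that is unambiguous or, more generally, recognizes $\mathcal P$ by parity. For every integer $K\ge2$, we can enumerate $\min(\mathcal P)$ so that the delay after $i$ outputs is*
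$$t^{O(1)}\,q^{O(K\log q)}\,(i+1)^{1+\log n/\log K}.$$
*Moreover, let $s=tq$ and $M=|\min(\mathcal P)|+2^{\log^3 s}$. Then $\min(\mathcal P)$ can be computed in total time $M^{O(1+\log s/\log\log M)}$.*

Taking $K=2$ gives incremental quasi-polynomial time. By complementation, both theorems also hold for the maximal solutions of properties closed under subsets. We give three applications.

**Corollary 3.**

1. *Let a hypergraph, possibly with repeated hyperedges, be given with a nice tree decomposition of its incidence graph that has width $w$ and $t$ nodes. Its minimal $k$-approximate hitting sets can be enumerated with preprocessing time and delay $2^{O(w)}(k+1)^3t$.*
2. *Let a monotone circuit $C$ be given with a layout of register width $w$ (Section 3). Its minimal satisfying sets can be enumerated with preprocessing time and delay $2^{O(w)}|C|$.*
3. *If $C$ is instead given with a tree decomposition of width $w$, they can be enumerated with delay $2^{O(w^2)}|C|^{O(1)}(i+1)^{1+\log n}$ after $i$ outputs.*

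For ordinary hitting sets this does not improve the delay of [15], where the exponential factor occurs only in the preprocessing. The first item of the next theorem shows that this feature cannot extend to all monotone properties. The second shows that the total-time exponent in Theorem 2 is optimal up to a constant factor.

**Theorem 4.** *The following hold even for programs without join nodes.*

1. *Under SETH, for no $\varepsilon>0$ can Min-Enum on deterministic programs be solved with preprocessing time $(tq)^{O(1)}$ and delay $t^{O(1)}q^{1-\varepsilon}$.*
2. *Under ETH, there is an $\varepsilon>0$ such that for no constant $c$ can Min-Enum on unambiguous programs be solved in total time $O(M^{c+\varepsilon\log s/\log\log M})$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no output-polynomial algorithm lists the minimal solutions of monotone properties given by arbitrary programs, or of arbitrary properties given by deterministic programs.*

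**Relation to the meta-theorem of Courcelle.** On structures of bounded treewidth, the sets satisfying a monadic second-order (MSO) formula $\varphi(X)$ can be enumerated with delay linear in each answer [6, 8, 1]. The dependence on a tree automaton for $\varphi$ can be made polynomial [2]. To list the minimal solutions of a monotone $\varphi$, one applies such results to the formula "$\varphi(X)$ holds, and $\varphi(X\setminus\{v\})$ fails for every $v\in X$" (see, e.g., [16]). The natural automaton for this formula stores the *set* of states reached by deleting one element, so it is exponentially larger.

Theorem 1 needs only a deterministic automaton for $\varphi$ itself. Run on a given decomposition, and extended with the membership bits of the current bag, such an automaton is a deterministic program.

A better automaton or circuit for the minimal solutions cannot give the same saving. By Proposition 7, in the setting of Corollary 3(1) none can be built in fixed-parameter time unless $\mathrm{FPT}=\mathrm W[1]$. In the setting of Corollary 3(2), which concerns a fixed MSO property, building one takes time doubly exponential in $w$ under ETH.

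**Organization.** Section 2 defines programs, and Section 3 derives Corollary 3. Section 4 presents the exchange argument. Section 5 describes the preprocessing, and Section 6 completes the proof of Theorem 1. Section 7 proves Theorem 2, and Section 8 concludes. The Appendix contains the hardness proofs and more related work.

## 2 Preliminaries and Notation

We write $X-v$ for $X\setminus\{v\}$, assume $n\ge1$, and use the RAM model. The symbol $\log$ denotes the binary logarithm. A solution $X$ of a monotone property is minimal if and only if $X-v$ is not a solution for any $v\in X$.

**Definition 5 (Nice decomposition).** A *nice decomposition* of $V$ is a rooted tree $\mathcal T$ with *bags* $\chi(u)\subseteq V$. The nodes whose bags contain a given element form a nonempty connected set. The root $r$ has an empty bag, and every node $u$ has one of four types.

- A *leaf* has an empty bag.
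- An *introduce node* has one child $c$, and $\chi(u)=\chi(c)\cup\{v\}$ with $v\notin\chi(c)$.
- A *forget node* has one child $c$, and $\chi(u)\subseteq\chi(c)$. Equality is allowed.
- A *join node* has a left and a right child, both with bag $\chi(u)$.

If $V$ is a set of vertices of a graph, we obtain a nice decomposition by intersecting with $V$ the bags of a nice tree decomposition that has an empty root bag.

Let $\mathcal T_u$ be the subtree rooted at $u$, let $V_u$ be the union of its bags, and let $U_u=V_u\setminus\chi(u)$. Every element is forgotten at exactly one node, and $U_u$ consists of the elements forgotten in $\mathcal T_u$. Connectivity gives
$$\chi(u')\cap V_u\subseteq\chi(u)\qquad\text{for every node }u'\text{ outside }\mathcal T_u. \tag{1}$$

**Definition 6 (Program).** A *program* consists of a nice decomposition and the following data.

- Each node $u$ has a set $Q_u$ of at most $q$ *states*. Each $p\in Q_u$ has a *trace* $\beta(p)\subseteq\chi(u)$.
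- Each node $u$ has a set of *transitions*. A transition consists of a state of $u$ and one state of each child, whose traces agree on the elements that their bags share.
- A set $F\subseteq Q_r$ of root states is *accepting*.

A *run* of $Z\subseteq V_u$ at $u$ gives every node $u'$ of $\mathcal T_u$ a state with trace $Z\cap\chi(u')$, so that the states form a transition at each node. A run at $r$ is *accepting* if its root state is in $F$.

The program *recognizes* the family of sets that have an accepting run. It *recognizes by parity* the family of sets that have an odd number of accepting runs. It is *unambiguous* if no set has two accepting runs, in which case the two families coincide.

The program is *deterministic* if, for every node $u$, every $Z\subseteq V_u$ has exactly one run at $u$. We then write $\sigma_u(Z)$ for the state of $u$ in this run. A deterministic program is stored as tables. One look-up gives $\sigma_u(Z)$ from the states of the children and, at an introduce node, the bit of the new element. Every subset of a bag is a trace, so $2^{|\chi(u)|}\le q$.

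## 3 From Trans-Enum to Min-Enum

We first show how Theorems 1 and 2 are applied. None of the programs below refers to minimality.

A monotone circuit has AND and OR gates of fan-in two and one input gate for each element of $V$. A *layout* is a topological order of its gates. It has *register width* $w$ if, in every prefix, at most $w$ gates feed a later gate or are the output gate. Such a circuit has pathwidth at most $w$.

*Proof of Corollary 3.* (1) Let $V$ be the vertex set of the hypergraph. The state of $Z\subseteq V_u$ records three things:

- the bag vertices that belong to $Z$;
- the bag hyperedges that meet $Z$;
- the number of forgotten hyperedges that miss $Z$, capped at $k+1$.

When a vertex or hyperedge is introduced, all its neighbors that occur in the subtree are in the bag, so the state can be updated locally. When a hyperedge is forgotten, all its vertices lie in $V_u$, and we increase the counter if it is missed. At a join we take the union of the sets of hit hyperedges and add the counters. The root accepts if the counter is at most $k$. This program is deterministic with $q\le2^{w+1}(k+2)$, and Theorem 1 applies.

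(2) Introduce the inputs in layout order, forgetting each one immediately. Evaluate gates up to the next input. The state consists of the trace and the values of the at most $w$ gates that are still needed. Thus $q\le2^{w+1}$, and Theorem 1 applies.

(3) Make the tree decomposition nice. Call 1 the *controlling value* of an OR gate, and 0 that of an AND gate. For each gate in the bag, the state holds a guessed value and a flag. The values of input gates are given by the trace. The flag says whether a gate that feeds it with its controlling value has occurred in the subtree. At a join the guesses must agree, and the flags are combined by OR. When a non-input gate is forgotten, its guess must be its controlling value exactly if its flag is set. The output gate must have value 1.

Only the true evaluation can pass these tests. Hence the program is unambiguous with $q\le4^{w+1}$, and we apply Theorem 2 with $K=2$. ∎

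The *extension problem* asks whether a given set is contained in a minimal solution. Any program or DNNF circuit for $\min(\mathcal P)$ answers this question in time polynomial in its size. The next proposition, proved in Appendix A, therefore limits every method that constructs such a representation.

**Proposition 7.** *For $k$-approximate hitting sets, with $k$ part of the input, the extension problem is $\mathrm W[1]$-hard parameterized by incidence treewidth. For monotone circuits given with a layout of register width $w$, it cannot be solved in time $2^{2^{o(w)}}|C|^{O(1)}$ under ETH.*

## 4 Overview of Algorithm

In Sections 4–6 the program is deterministic and recognizes a monotone property $\mathcal P$. We keep only the states of the form $\sigma_u(Z)$, which are found bottom-up.

**Lemma 8.** *Let $Z,Z'\subseteq V_u$ have the same state at $u$. Let $a$ be $u$ or an ancestor of $u$, and let $W\subseteq V_a\setminus V_u$. Then $\sigma_a(Z\cup W)=\sigma_a(Z'\cup W)$.*

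*Proof.* The sets $Z$ and $Z'$ agree on $\chi(u)$. By (1), $Z\cup W$ and $Z'\cup W$ agree on all bags outside $\mathcal T_u$. In the run of $Z\cup W$, replace the part on $\mathcal T_u$ by the run of $Z'$. The result is the run of $Z'\cup W$. ∎

### 4.1 Ordering Solutions for Enumeration

Traverse $\mathcal T$ in post-order, visiting left children first. Number the elements $v_1,\dots,v_n$ in the order in which they are forgotten, breaking ties arbitrarily. Define
$$X\prec Y\iff\sum_{v_i\in X}2^i<\sum_{v_i\in Y}2^i.$$
A proper subset of $X$ precedes $X$. Also, if $W$ is disjoint from $Z$ and $Z'$, then $Z\prec Z'$ if and only if $Z\cup W\prec Z'\cup W$.

**Definition 9.** For $p\in Q_u$, the *representative* $\mathrm{rep}_u(p)$ is the least $Z\subseteq V_u$ with $\sigma_u(Z)=p$. A set $X$ is *canonical at $u$* if $X\cap V_u$ is a representative at $u$. A *candidate at $u$* is a subset of $V_u$ that is canonical at every child of $u$.

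The candidates at $u$ correspond bijectively to the transitions at $u$, so there are at most $q^2$ of them.

**Lemma 10.** *A set that is canonical at $u$ is canonical at every descendant of $u$.*

*Proof.* Suppose $Z\subseteq V_u$ is not canonical at a descendant $c$. Replace $Z\cap V_c$ by the representative of its state. This gives a smaller set, which has the same state at $u$ by Lemma 8. ∎

### 4.2 The Exchange Lemma

For $Z\subseteq V_u$ and $W\subseteq V\setminus V_u$, define
$$\begin{aligned}
\mathrm{Acc}_u(W)&=\{p\in Q_u:\mathrm{rep}_u(p)\cup W\in\mathcal P\},\\
\mathrm{Red}_u(W)&=\textstyle\bigcup_{v\in W}\mathrm{Acc}_u(W-v),\\
\mathrm{Del}_u(Z)&=\{\sigma_u(Z-v):v\in Z\}.
\end{aligned}$$
By Lemma 8, $Z\cup W$ is a solution exactly if $\sigma_u(Z)\in\mathrm{Acc}_u(W)$. The states in $\mathrm{Red}_u(W)$ are those that make some element of $W$ redundant. Therefore $Z\cup W\in\min(\mathcal P)$ if and only if
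$$\sigma_u(Z)\in\mathrm{Acc}_u(W)\setminus\mathrm{Red}_u(W)\quad\text{and}\quad\mathrm{Del}_u(Z)\cap\mathrm{Acc}_u(W)=\emptyset. \tag{2}$$

The second condition is the expensive one, since $\mathrm{Del}_u(Z)$ can take exponentially many values. The next lemma shows that the least set satisfying the first condition also satisfies the second.

**Lemma 11 (Exchange).** *Suppose $\mathrm{Acc}_u(W)\setminus\mathrm{Red}_u(W)$ is nonempty. Let $\mathrm{best}_u(W)$ be the least subset of $V_u$ whose state lies in it. Then $\mathrm{best}_u(W)$ is canonical at $u$, and $\mathrm{best}_u(W)\cup W\in\min(\mathcal P)$.*

*Proof.* Let $Z=\mathrm{best}_u(W)$. It is the least set with its state, so it is canonical. Suppose that $(Z-v)\cup W$ is a solution for some $v\in Z$. Since $Z-v\prec Z$, the choice of $Z$ forces $\sigma_u(Z-v)\in\mathrm{Red}_u(W)$. Thus $(Z-v)\cup(W-v')$ is a solution for some $v'\in W$. By monotonicity, so is $Z\cup(W-v')$. This contradicts $\sigma_u(Z)\notin\mathrm{Red}_u(W)$, and so (2) holds. ∎

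**Definition 12.** A minimal solution is a *seed* if it is canonical at $r$. For any other minimal solution $X$, its *pivot* is the first node $u$ in post-order at which $X$ is not canonical. Its *parent* is
$$\mathrm{pa}(X)=\mathrm{best}_u(W)\cup W,\qquad\text{where }W=X\setminus V_u.$$

By (2), $\mathrm{best}_u(W)$ exists and is at most $X\cap V_u$. It is strictly smaller, because it is canonical at $u$ and $X$ is not. By Lemma 11, $\mathrm{pa}(X)$ is then a minimal solution with $\mathrm{pa}(X)\prec X$. Hence the parent relation is a forest on $\min(\mathcal P)$ whose roots are the seeds. The algorithm traverses this forest.

**Example 13.** Let the solutions be the subsets of $\{v_1,v_2,v_3\}$ of size at least two. The program introduces and forgets the elements in turn, and counts those that are chosen. The pivot of $\{v_2,v_3\}$ is the node that forgets $v_2$, where $\{v_1\}$ has the same state as $\{v_2\}$. Its parent is $\{v_1,v_3\}$, whose parent is the seed $\{v_1,v_2\}$.

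## 5 Preprocessing for Enumeration

We store each representative implicitly by its *defining transition*, which is the top transition of its run. Any candidate can then be written out in time $O(t)$, by following defining transitions downwards. The *rank* of a state $p\in Q_u$ is the position of $\mathrm{rep}_u(p)$ among the representatives at $u$ in the order $\prec$.

**Lemma 14.** *All defining transitions and ranks can be computed in time $O(tq^3)$.*

*Proof.* We work bottom-up. By Lemma 10, $\mathrm{rep}_u(p)$ is the least candidate with state $p$. It therefore suffices to compare candidates at $u$.

At a forget node we compare the ranks of their child states. At an introduce or join node we first compare their traces, since the elements of $\chi(u)$ are numbered after those of $U_u$. If the traces are equal, at an introduce node we compare the child ranks. At a join we compare the right ranks and then the left ranks, since the right subtree is traversed later.

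A comparison takes time $O(\log q)$. With $O(q^2)$ comparisons we select the representatives and sort them. ∎

The *profile* of $Z\subseteq V_u$ consists of:

1. the state $\sigma_u(Z)$;
2. a bit that says whether $Z$ is canonical at $u$;
3. the state $\sigma_u(Z-v)$ for each $v\in Z\cap\chi(u)$;
4. the set $\{\sigma_u(Z-v):v\in Z\cap U_u\}$.

A profile has size $O(q)$ and determines $\mathrm{Del}_u(Z)$.

**Lemma 15.** *The profile of $Z\subseteq V_u$ can be computed in time $O(q)$ from $Z\cap\chi(u)$ and the profiles of the sets $Z\cap V_c$, where $c$ ranges over the children of $u$.*

*Proof.* Item 1 takes one look-up. The set $Z$ is canonical exactly if it is a candidate and its transition is the defining transition of its state. This gives item 2.

Now consider deleting an element $v$. If $v\in U_c$ for a child $c$, then only the state of $c$ changes in the look-up. We handle all such elements together by passing item 4 of that child through the table. Every other element of $Z$ lies in the bag of $u$ or of a child. There are $O(\log q)$ of these, and each takes one look-up, using items 1 and 3 of the children. ∎

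The preprocessing computes the profiles of all representatives by Lemma 15 and stores them in space $O(tq^2)$. The profile of any candidate is then available in time $O(q)$. By (2), the seeds are the sets $\mathrm{rep}_r(p)$ with $p\in F$ and $\mathrm{Del}_r(\mathrm{rep}_r(p))\cap F=\emptyset$. We store the list of these states.

## 6 Correctness and Analysis of the Enumeration Algorithm

It remains to find the children of a solution in time linear in $t$.

A node is *left of $u$* if it precedes $u$ in post-order and lies outside $\mathcal T_u$. For $W\subseteq V\setminus V_u$, let $\mathrm{Left}_u(W)$ be the set of states $p\in Q_u$ such that $\mathrm{rep}_u(p)\cup W$ is canonical at every node left of $u$. By (1), this condition is unchanged if $\mathrm{rep}_u(p)$ is replaced by any other set with state $p$.

**Lemma 16.** *Let $Y\in\min(\mathcal P)$, let $u$ be a node, and let $W=Y\setminus V_u$. The children of $Y$ with pivot $u$ are exactly the sets $Z\cup W$, with $Z\subseteq V_u$, for which:*

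1. *$Z$ and $W$ satisfy (2);*
2. *$Z$ is a candidate at $u$, is not canonical at $u$, and has $\sigma_u(Z)\in\mathrm{Left}_u(W)$;*
3. *$Y\cap V_u=\mathrm{best}_u(W)$.*

*Proof.* A child with pivot $u$ agrees with $Y$ outside $V_u$, so it has the form $X=Z\cup W$. Condition 1 says that $X$ is a minimal solution. The nodes preceding $u$ are its proper descendants and the nodes left of it. By Lemma 10, condition 2 therefore says that $u$ is the pivot of $X$. Given these two facts, condition 3 says that $\mathrm{pa}(X)=Y$. ∎

**Lemma 17.** *Given $Y\in\min(\mathcal P)$, in time and space $O(tq^2)$ we can compute, for all nodes $u$, the profile of $Y\cap V_u$ and the sets $\mathrm{Acc}_u(Y\setminus V_u)$, $\mathrm{Red}_u(Y\setminus V_u)$ and $\mathrm{Left}_u(Y\setminus V_u)$.*

*Proof.* For $B\subseteq\chi(u)$, let $Y_u[B]=B\cup(Y\cap U_u)$. The restriction of $Y_u[B]$ to $V_c$, for a child $c$, is $Y_c[B']$ with $B'=Y_u[B]\cap\chi(c)$. There are at most $q$ choices of $B$. So Lemma 15 gives the profiles of all these sets bottom-up, in time $O(q^2)$ per node. The set $Y\cap V_u$ is among them.

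The other sets are computed top-down. At the root they are $F$, $\emptyset$ and $Q_r$, respectively. Let $c$ be a child of $u$. For $A\subseteq V_u\setminus V_c$ and $p\in Q_c$, write $\mathrm{up}_A(p)=\sigma_u(\mathrm{rep}_c(p)\cup A)$. For every $W\subseteq V\setminus V_u$, Lemma 8 gives
$$\begin{aligned}
p\in\mathrm{Acc}_c(W\cup A)&\iff\mathrm{up}_A(p)\in\mathrm{Acc}_u(W),\\
p\in\mathrm{Red}_c(W\cup A)&\iff\mathrm{up}_A(p)\in\mathrm{Red}_u(W)\ \text{ or }\ \exists v\in A:\mathrm{up}_{A-v}(p)\in\mathrm{Acc}_u(W).
\end{aligned}\tag{3}$$

We use (3) with $W=Y\setminus V_u$ and $A=Y\cap(V_u\setminus V_c)$. At an introduce or forget node $|A|\le1$, so each test takes constant time. At a join with other child $c'$, we have $A=Y\cap U_{c'}$. The restriction of $\mathrm{rep}_c(p)\cup A$ to $V_{c'}$ is then $Y_{c'}[\beta(p)]$. Items 1 and 4 of its profile let us perform both tests in time $O(q)$.

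Finally, the nodes left of $c$ are the nodes left of $u$, together with $\mathcal T_{c'}$ if $c$ has a left sibling $c'$. By Lemma 10, $p\in\mathrm{Left}_c(W\cup A)$ exactly if $\mathrm{up}_A(p)\in\mathrm{Left}_u(W)$ and, when that sibling exists, $Y_{c'}[\beta(p)]$ is canonical at $c'$. ∎

*Proof of Theorem 1.* Fix an order on the at most $tq^2$ pairs $(u,Z)$ in which $Z$ is a candidate at $u$. Every child $X$ of a solution arises from exactly one pair, namely its pivot $u$ and the set $X\cap V_u$. We call this the *pair of $X$*. The symbol $\bot$ below precedes all pairs.

```text
Algorithm EnumMin
for each seed R do
    Y ← R;  pos ← ⊥;  even ← true;  print Y
    loop
        if Y has a child whose pair comes after pos then
            Y ← the first such child;  pos ← ⊥;  even ← not even
            if even then print Y
        else if Y = R then
            exit loop
        else
            if not even then print Y
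            pos ← the pair of Y;  Y ← pa(Y);  even ← not even
```

This is a depth-first traversal of the forest of Section 4.2. A solution at even depth is printed when it is first entered, and one at odd depth when it is last left. Hence every minimal solution is printed exactly once.

Each iteration applies Lemma 17 to $Y$. We can then test conditions 1 and 2 of Lemma 16 for one pair in time $O(q)$, using the profile of $Z$. Condition 3 holds exactly if $Y\cap V_u$ is canonical and its state is the member of $\mathrm{Acc}_u(W)\setminus\mathrm{Red}_u(W)$ of least rank. The same data give the pivot, pair and parent of $Y$. So an iteration takes time $O(tq^3)$. No stack is kept, and the space is $O(tq^2)$.

A move that prints nothing ends at odd depth, and every move from odd depth prints. Thus the delay is $O(tq^3)$.

If there are no join nodes, we use backtracking instead. By (2) and Lemma 11, a set $W$ equals $X\setminus V_u$ for some minimal solution $X$ if and only if $\mathrm{Acc}_u(W)\setminus\mathrm{Red}_u(W)\ne\emptyset$. Descend from the root, branch on the new element at each introduce node, and enter only the branches that pass this test. By (3), each step takes time $O(q)$. Every branch entered leads to a solution, so the delay is $O(tq)$. ∎

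## 7 Enumeration Without Determinism

Now let the program recognize a monotone property $\mathcal P$ by parity. We use the order $\prec$ of Section 4.1 and compute over $\mathbb F_2$.

For $Z\subseteq V_u$, let $\vec\sigma_u(Z)\in\mathbb F_2^{Q_u}$ count the runs of $Z$ at $u$ according to their top state. For an ancestor $a$ and a set $W\subseteq V_a\setminus V_u$, there is a matrix $L$, independent of $Z$, such that
$$\vec\sigma_a(Z\cup W)=L\,\vec\sigma_u(Z). \tag{4}$$
Indeed, by (1), the ways to continue a run from state $p$ at $u$ depend only on $p$ and $W$. Applying (4) at the root and summing over $F$ gives, for every $W\subseteq V\setminus V_u$, a vector $\lambda_u(W)$ with
$$[Z\cup W\in\mathcal P]=\langle\lambda_u(W),\vec\sigma_u(Z)\rangle. \tag{5}$$

Let $h=\lceil K\ln q\rceil$. The *signature* of $Z$ at $u$ lists the values of all monomials of degree at most $h+1$ in the coordinates of $\vec\sigma_u(Z)$. It has at most $D=(q+1)^{h+1}=q^{O(K\log q)}$ entries. Every polynomial of degree at most $h+1$ in $\vec\sigma_u(Z)$ is a linear function of the signature.

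In this section, $Z\subseteq V_u$ is *canonical at $u$* if its signature is not a linear combination of the signatures of smaller subsets of $V_u$. As before, a set $X$ is canonical at $u$ if $X\cap V_u$ is, and a *candidate* is a subset of $V_u$ that is canonical at all children. The signatures of the canonical subsets of $V_u$ are linearly independent. Hence each node has at most $D$ canonical sets and at most $D^2$ candidates.

**Lemma 18.** *Every canonical subset of $V_u$ is a candidate at $u$. All candidates can be computed in time $(tD)^{O(1)}$.*

*Proof.* Let $Z\subseteq V_u$, let $c$ be a child of $u$, and let $A=Z\setminus V_c$. By (4), for $R\subseteq V_c$ the signature of $R\cup A$ at $u$ is a fixed linear function of the signature of $R$ at $c$. Suppose the signature of $Z\cap V_c$ is the sum of the signatures of smaller sets $R_j$. Then the signature of $Z$ is the sum of the signatures of the sets $R_j\cup A\prec Z$. This proves the first claim.

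For the second, process the nodes bottom-up. Sort the candidates at $u$, and keep each one whose signature is independent of those already kept. The signatures of all sets below a given set are spanned by those of the canonical sets below it, and these are candidates. So we keep exactly the canonical sets. ∎

The next lemma takes the place of the Exchange Lemma. Let $\ell=1+\lfloor\log n/\log K\rfloor$.

**Lemma 19.** *Let $X\in\min(\mathcal P)$ be non-canonical at $u$. Then there are at most $\ell$ minimal solutions $Y_j\prec X$ such that $X\setminus V_u=\bigcup_j(Y_j\setminus V_u)$.*

*Proof.* Let $W=X\setminus V_u$. Call a minimal solution $Y$ a *helper* if $Y\prec X$ and $Y\setminus V_u\subseteq W$. We claim that for every nonempty $S\subseteq W$, some helper misses at most $|S|/K$ elements of $S$. The lemma follows by applying the claim repeatedly to the uncovered part of $W$, because $n/K^\ell<1$.

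Suppose the claim fails for $S$. For $j=1,\dots,q+1$, we construct sets $R_j\subseteq V_u$ and $W_j\subseteq W$ with
$$|S\setminus W_j|>|S|/K,\qquad R_j\cup W_j\in\mathcal P,\qquad R_j\cup W_i\notin\mathcal P\ \text{ for all }i<j. \tag{6}$$

Assume the sets with indices below $j$ are given. Choose $h$ elements of $S$ independently and uniformly at random. The probability that some earlier $W_i$ contains all of them is at most $q(1-1/K)^h<1$. Hence there is a set $J\subseteq S$ with $|J|\le h$ that is contained in no earlier $W_i$.

For $Z\subseteq V_u$, define
$$\Phi(Z)=[Z\cup W\in\mathcal P]\cdot\prod_{v\in J}\bigl(1+[Z\cup(W-v)\in\mathcal P]\bigr).$$
By (5), $\Phi$ is a linear function of the signature of $Z$. Since $X$ is minimal, $\Phi(X\cap V_u)=1$. Since $X$ is not canonical at $u$, there is a set $R_j\prec X\cap V_u$ with $\Phi(R_j)=1$.

In particular, $R_j\cup W$ is a solution. Choose a minimal solution $Y$ inside it, and put $W_j=Y\setminus V_u$. We have $Y\preceq R_j\cup W\prec X$, so $Y$ is a helper. This gives the first part of (6). The second part holds because $R_j\cup W_j\supseteq Y$. For the third, each earlier $W_i$ is contained in $W-v$ for some $v\in J$. As $\Phi(R_j)=1$, the set $R_j\cup(W-v)$ is not a solution. By monotonicity, neither is $R_j\cup W_i$.

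By (6), the matrix with entries $[R_j\cup W_i\in\mathcal P]$ is triangular with ones on its diagonal, so its rank is $q+1$. By (5), its rank is at most $q$. This contradiction proves the claim. ∎

*Proof of Theorem 2.* Compute the candidates by Lemma 18, and keep the printed solutions in a trie. To find the next solution, try every node $u$, every candidate $Z$ at $u$, and every choice of at most $\ell$ printed solutions $Y_j$. Test whether
$$Z\cup\bigcup_j(Y_j\setminus V_u)$$
is a new minimal solution. Print the first one found, and halt if there is none.

Suppose some minimal solution is missing, and let $X$ be the least one. If $X$ is canonical at $r$, it is a candidate at $r$ and is among the sets tried. Otherwise, let $u$ be the first node in post-order at which $X$ is not canonical. Then $X\cap V_u$ is a candidate. The solutions given by Lemma 19 precede $X$, so they have been printed, and again $X$ is among the sets tried. Thus the algorithm halts only when the list is complete.

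After $i$ outputs, at most $tD^2(i+1)^\ell$ sets are tried. Each test needs at most $n+1$ evaluations of the program and one trie look-up. This gives the stated delay.

For the total time, take $K=\max\{2,\lfloor(\log M)^{1/3}\rfloor\}$. Since $\log s\le(\log M)^{1/3}$, we have $tD=M^{O(1)}$. Also $\ell=O(1+\log s/\log\log M)$. We do not know $M$ in advance, but this value of $K$ is at most $s$. We therefore run the algorithm for all $K\le s$ in parallel, and return the list of the first run that halts. ∎

## 8 Conclusion

For monotone properties, a deterministic dynamic program that checks solutions is enough to list the minimal ones. The delay is linear in the number of nodes and polynomial in the number of states. An unambiguous or parity program is enough for incremental quasi-polynomial time.

Two questions remain. Without join nodes, the optimal exponent of $q$ in the delay is 1 under SETH, but with join nodes we only know that it lies between 1 and 3. Also, Theorem 2 relies on all runs sharing one decomposition. We do not know whether it extends to monotone functions given by unstructured d-DNNF circuits.

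# Appendix

## A Proofs from Section 3

*Proof of Proposition 7.*

**Approximate hitting sets.** Bin Packing with item sizes in unary is $\mathrm W[1]$-hard parameterized by the number $b$ of bins [14]. Let the item sizes be $a_i$, with sum $S$, and let the capacity be $\Gamma$. We may assume $\Gamma<S$. Put $k=S-\Gamma-1$.

Create a vertex $z_j$ for each bin $j$, and a vertex $x_{ij}$ for each item $i$ and bin $j$. Add $k+1$ copies of each hyperedge $e_i=\{x_{i1},\dots,x_{ib}\}$, and $a_i$ copies of each hyperedge $\{z_j,x_{ij}\}$. The incidence graph has treewidth at most $2b$: use bags consisting of all the $z_j$, the vertices of one item, and one hyperedge.

A $k$-approximate hitting set $X$ that contains all the $z_j$ must meet every $e_i$, and so it meets every hyperedge. It is therefore minimal exactly if each of its vertices is the only vertex of $X$ in at least $k+1$ hyperedges. For $x_{ij}\in X$, this says that $X\cap e_i=\{x_{ij}\}$. For $z_j$, it says that $S-\sum_{i:\,x_{ij}\in X}a_i\ge S-\Gamma$. Thus $\{z_1,\dots,z_b\}$ extends to a minimal solution if and only if the items can be packed.

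**Circuits.** Take a 3-CNF formula, and repeat clauses so that they are indexed by the strings $j\in\{0,1\}^b$, with $b\ge1$. Let clause $j$ have literals $\lambda_{j,1},\lambda_{j,2},\lambda_{j,3}$. The circuit has an input $y_j$ for each clause, and independent inputs $x_i,\bar x_i$ for each variable. Define
$$z_{e,\alpha}=\bigwedge_{j:\,j_e=\alpha}y_j,\qquad \mathrm{sel}_j=\bigwedge_{e=1}^{b}z_{e,1-j_e},\qquad f_p=\bigvee_j\bigl(\mathrm{sel}_j\wedge\overline{\lambda_{j,p}}\bigr),$$
where $\overline{\lambda}$ is the input for the opposite literal. Note that $\mathrm{sel}_j$ is the conjunction of all $y$-inputs other than $y_j$. The output is
$$\bigwedge_i(x_i\vee\bar x_i)\ \wedge\ \bigl((z_{1,0}\wedge z_{1,1})\vee(f_1\wedge f_2\wedge f_3)\bigr).$$

To lay out the circuit, first read the $y_j$ and accumulate the $2b$ values $z_{e,\alpha}$. Then read the pairs of literals and update the other four accumulators, recomputing $\mathrm{sel}_j$ whenever it is needed. The size is polynomial, and the register width is $w=2b+O(1)$.

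A minimal solution that contains all the $y_j$ has exactly one literal of each variable. In a set of this form, $y_j$ can be deleted exactly if the assignment falsifies clause $j$. Hence the $y$-inputs extend to a minimal solution if and only if the formula is satisfiable. An algorithm with running time $2^{2^{o(w)}}|C|^{O(1)}$ would decide formulas with $m$ clauses in time $2^{o(m)}$, which contradicts ETH [13]. ∎

## B Lower Bounds and More Related Work

The programs in this section introduce the elements one at a time and forget each one immediately. We describe them as automata that read membership bits. Recording the trace doubles the number of states.

Each reduction produces a property with two features. If the formula is unsatisfiable, there are few minimal solutions. If it is satisfiable, some minimal solution encodes a satisfying assignment. We run the assumed enumeration algorithm for the time it is allowed in the unsatisfiable case. The formula is satisfiable exactly if the algorithm exceeds this time or prints a satisfying assignment.

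### B.1 The Construction

The labeling of assignments by polynomial evaluations used here is due to Kobayashi, Kurita and Wasa [17]; see also [20]. We show that the resulting families have small programs.

Fix constants $\kappa\ge3$ and $d\ge2$. Take a $\kappa$-CNF formula with $\nu$ variables and $m=\nu^{O(1)}$ clauses. Let $2^b$ be the least power of two that is at least $\max\{\nu,m\}$. Give each clause $C$ its own element $x_C$ of the field $\mathbb F=\mathrm{GF}(2^b)$.

Declare $\mu$ of the variables *inner* and the others *outer*. Split the inner variables into $g=\lceil\mu/(db)\rceil$ blocks of $db$ variables, padding the last block with dummy variables. Identify the assignments of an inner block with the polynomials over $\mathbb F$ of degree less than $d$. Each outer variable forms a block by itself.

Let $V$ be the set of pairs consisting of a block and an assignment to it, so $|V|=\nu^{O(1)}$. A *selector* is a subset of $V$ with at most one element per block. For a clause $C$ and a vector $z\in\mathbb F^g$, the *box* of $(C,z)$ consists of all elements such that:

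- their assignment makes no literal of $C$ true; and
- if they belong to inner block $i$, their polynomial $P$ has $P(x_C)=z_i$.

Let $\mathcal I$ consist of all selectors, and of all subsets of boxes that have at most one element per outer block. This family is closed under subsets. Hence $\mathcal P=\{V\setminus Z:Z\in\mathcal I\}$ is monotone, and its minimal solutions are the complements of the maximal members of $\mathcal I$. Complementing the traces turns a program for $\mathcal I$ into a program for $\mathcal P$.

A selector that meets every block lies in some box if and only if its assignment falsifies some clause. A satisfying assignment therefore gives a maximal member of $\mathcal I$. If the formula is unsatisfiable, every member of $\mathcal I$ lies in a box. Each maximal member is then obtained by restricting a box to one assignment of the outer variables. In that case
$$|\min(\mathcal P)|\le m\,2^{bg}\,2^{\nu-\mu}\le 2^{\nu-\mu+\mu/d}\,\nu^{O(1)}. \tag{7}$$

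We read $V$ block by block, starting with the inner blocks. For a fixed clause $C$, a deterministic automaton with $2^b+2$ states checks whether the set lies in some box of $C$. It stores the value $z_i$ for the current block, or that no element of this block has been seen, or failure.

Suppose the set contains two polynomials $P\ne P'$ of one inner block. They agree on fewer than $d$ points, so fewer than $d$ clauses have a box that contains both. Only these clauses need to be checked. This gives two programs for $\mathcal I$, both of which also check that no outer block has two elements.

- **A deterministic program.** Store the inner elements read so far, as long as they form a selector. When a second element of an inner block appears, determine the relevant clauses, compute the states of their automata from the stored set, and continue with these automata. The number of inner selectors is $(2^{db}+1)^g=O(2^{dbg})$, since $g\le2^{db}$. Hence $q\le2^\mu\nu^{O(1)}$.
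- **An unambiguous program.** Guess whether some inner block has two elements. If so, guess the first such block and its first two elements. Verify the guess, and run the automata of the relevant clauses. Exactly one guess is correct, and $q=O\bigl(g\,2^{2db}(2^b+2)^d\bigr)$.

### B.2 Proof of Theorem 4

(1) Suppose we have preprocessing time $O((tq)^c)$ and delay $O(t^cq^{1-\varepsilon})$, where $c\ge1$ and $0<\varepsilon\le1$. Use the deterministic program with $\mu=\lceil\nu/(2c)\rceil$ and $d=\lceil2/\varepsilon\rceil$. Its construction and the preprocessing take time $2^{\nu/2}\nu^{O(1)}$. By (7), on an unsatisfiable formula the enumeration takes time at most
$$2^{\nu-\mu+\mu/d+(1-\varepsilon)\mu}\,\nu^{O(1)}\le2^{(1-\varepsilon/(4c))\nu}\,\nu^{O(1)}.$$
The saving $\varepsilon/(4c)$ does not depend on $\kappa$, which contradicts SETH.

(2) By sparsification [13] and padding with unused variables, ETH gives a constant $\gamma>0$ such that 3-CNF formulas with $\nu$ variables and at most $\nu$ clauses cannot be decided in time $O(2^{\gamma\nu})$. Put $\varepsilon=\gamma/30$, and suppose the stated algorithm exists for some $c\ge1$.

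Use the unambiguous program with $\mu=\nu$ and a constant $d\ge\max\{2,4c/\gamma\}$. Since $2^b<2\nu$, we have $t=O(\nu^{d+1})$ and $q=O(\nu^{3d+1})$. So $s\le\nu^{6d}$ for large $\nu$. On a large unsatisfiable formula, (7) gives $\log M\le2\nu/d$. The function $x/\log x$ is increasing for $x\ge3$, so the logarithm of the running time is at most
$$\frac{2c\nu}{d}+\varepsilon\cdot6d\log\nu\cdot\frac{2\nu/d}{\log(2\nu/d)}+O(1)\le\Bigl(\frac\gamma2+13\varepsilon\Bigr)\nu$$
for large $\nu$. Since $\gamma/2+13\varepsilon<\gamma$, this is a contradiction.

(3) We adapt the classical reduction idea of [18]. Let $V$ be the set of literals of a 3-CNF formula with $m$ clauses. For each clause $C$, let $\overline C$ be the set of negations of its literals. Let $\mathcal P_0$ consist of the $m$ sets $\overline C$ and of all sets that contain a literal of every variable. Let $\mathcal P_1$ be the closure of $\mathcal P_0$ under supersets. These two families have the same minimal members.

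The family $\mathcal P_0$ has a deterministic program with $O(m)$ states. It checks the variables one by one, and in parallel remembers the input read so far as long as this agrees with some $\overline C$. The monotone family $\mathcal P_1$ has a program with $O(m)$ states that guesses which of the $m+1$ conditions to check.

If the formula is unsatisfiable, every minimal member is one of the sets $\overline C$. Otherwise, every satisfying assignment is a minimal member. An output-polynomial algorithm for either family would thus decide 3-SAT in polynomial time. ∎

### B.3 More Related Work

To our knowledge, the closest earlier algorithm is that of de Colnet and Marquis [9], which lists the prime implicants of a decision-DNNF circuit in incremental polynomial time. A deterministic program without join nodes is an ordered binary decision diagram, so their result covers that case, with a delay bound that grows with the output. It does not directly cover join nodes, where the alternatives are distinguished by the states of two subtrees and not by a decision variable.

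The cost of representing extremal solutions has been studied for decision diagrams [12] and for document spanners [3]. Proposition 7 is in the same spirit. The study of Trans-Enum under bounded treewidth goes back to Eiter, Gottlob and Makino [10].

We use several established tools. Replacing a piece by a smallest equivalent one is the principle of graph reduction [4]. The traversal in Section 6 is reverse search [5], combined with the alternating output rule of Uno [21]. Keeping a greedy basis of partial solutions, as in Lemma 18, comes from the rank-based approach [7]. The new ingredients are Lemmas 11 and 19, which show that for monotone properties these replacements retain enough information to recover every minimal solution.
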